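# Solving Stochastic Shortest Path Problems with Positive Costs and Bounded Setbacks in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dijkstra's algorithm solves a deterministic shortest path problem in nearly linear time, however far away the goal is. For stochastic shortest path problems, the running time of value iteration grows with this distance. We show that the distance can be replaced by a local measure of noise. Suppose every action has expected cost at least 1, and the optimal values of the possible outcomes of each optimal action differ by at most $\Delta$. Then a problem with $m$ transitions can be solved to within $\epsilon$ in time $m(1+\Delta^2)$, up to factors polylogarithmic in $m$, $1/\epsilon$ and the largest optimal value. The optimal policy may contain cycles, the outcomes of other actions are unrestricted, and $\Delta$ need not be known. Up to such factors, the bound for our algorithm is never worse than the bound for value iteration. For costs of either sign, we obtain time $m^{1+o(1)}(1+\Delta/b)^2$, up to logarithmic factors. This requires, in addition, that for known $b$ and $\Delta$ some potential function makes all costs at least $b>0$ and varies by at most $\Delta$ over the outcomes of every action.

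## 1 Introduction

A stochastic shortest path problem asks for a policy that reaches a goal at minimum expected cost when actions have random outcomes [3]. Hansen [11] showed how to bound the suboptimality of a solution to such a problem from its Bellman residual. If every action costs at least 1, the relevant horizon is $H$, the largest optimal cost-to-go. The same quantity governs running time: value iteration backs up each state $O(H\log(H/\epsilon))$ times.

For a deterministic problem the factor $H$ is unnecessary, since one backup per state suffices when states are taken in order of value. A little noise seems to destroy this approach. A robot that slips on one move in five will revisit states, and it will slip many times on a long route. No state can then be solved before its neighbors. Yet Hansen observed in his gridworld example that values near the goal converge first, and many practical algorithms try to exploit this. To our knowledge, none has been proved to run in nearly linear time even on noisy mazes.

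In this paper, we replace the horizon by a quantity we call the *descent time* $\Lambda$. Roughly, it is the number of steps an optimal policy needs to make more progress than bad luck is likely to undo. We prove the following.

- If all expected costs are at least 1, a deterministic algorithm finds an $\epsilon$-optimal policy in $\tilde O(m\Lambda)$ time. It needs no parameters, and its output is certified by the Bellman residual.
- For such problems, $\Lambda=O(H)$. If the outcomes of each optimal action differ in value by at most $\Delta$, then $\Lambda=O((1+\Delta^2)\log 2H)$. If the total cost of an optimal policy has standard deviation at most $\sigma$ from every state, then $\Lambda=O(1+(\sigma^2H)^{1/3})$.
- For costs of either sign, suppose some potential function makes all costs at least $b$ and varies by at most $\Delta$ over the outcomes of every action. Given $b$ and $\Delta$, the problem reduces to the positive case by $O((1+\Delta/b)^2\log 2m)$ deterministic minimum-cost flow computations.

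The bound in terms of $\Delta$ also holds for two-player games with positive costs. We do not improve on value iteration when $\Lambda$ is of order $H$.

The main difficulty is that the order of the states is unknown. Finding it appears to require repeated backups of distant states, any of which might turn out to be close to the goal. We back up these states under a tolerance proportional to their height above the current frontier. This costs few backups and still finds every state before it is needed.

## 2 Background

We review the model, the residual bound we use as a stopping test, and previous work on running times.

### 2.1 Stochastic shortest path problem

There is a finite set $S$ of nonterminal states and a zero-cost absorbing terminal state $t$. Each state has finitely many actions. Action $u$ in state $i$ has expected cost $g(i,u)$ and leads to $j\in S\cup\{t\}$ with probability $p_{ij}(u)$. We call $j$ an *outcome* of $(i,u)$ if $p_{ij}(u)>0$. The size $m$ of the problem is the total number of outcomes over all state-action pairs. A stationary policy is *proper* if it reaches $t$ with probability 1 from every state.

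**Assumption 1.** *Some policy is proper.*

**Assumption 2.** *Every improper policy has infinite expected cost from some state.*

Assumption 2 holds automatically when costs are positive. Every value function is zero at $t$, and $\|\cdot\|$ is the maximum norm.

**Definition 1.** *The* spread *of a value function $J$ at $(i,u)$ is the largest difference $J(j)-J(j')$ between two outcomes of $(i,u)$.*

A deterministic action has spread zero, whatever its cost.

### 2.2 Dynamic programming

The dynamic programming operator is

$$TJ(i)=\min_u\Big(g(i,u)+\sum_j p_{ij}(u)J(j)\Big).$$

It is monotone. The optimal value function $J^*$ is its unique fixed point, and some proper optimal policy $\mu^*$ is greedy for $J^*$ [3]. We fix any such policy and write $p^*_{ij}=p_{ij}(\mu^*(i))$.

To *back up* state $i$ is to replace $J(i)$ by $\min\{J(i),TJ(i)\}$. Suppose we start from a constant $M\ge\max_i J^*(i)$ and perform backups in any order. By monotonicity, values never increase, $J\ge J^*$ throughout, and $TJ(i)\le J(i)$ whenever $J(i)<M$. The error $e=J-J^*$ satisfies

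$$TJ(i)-J^*(i)\le\sum_j p^*_{ij}\,e(j).\tag{1}$$

### 2.3 Suboptimality bounds

A value function is *uniformly improvable* if $TJ\le J$.

**Theorem 1** (Hansen [11]). *If $TJ\le J$, then a greedy policy $\mu$ for $J$ is proper and $J^*\le J_\mu\le J$. If also $g\ge1$, then*

$$J(i)-J^*(i)\le\|TJ-J\|\cdot J(i),\quad\forall i\in S.\tag{2}$$

Equation 2 is Equation 13 of [11], together with the fact that the expected number of steps under $\mu^*$ is at most $J^*(i)$ when $g\ge1$.

### 2.4 Running times

For discounted problems, variance reduction speeds up value iteration when actions have many outcomes [12, 13], but these bounds remain at least linear in the horizon. Interior point methods depend only polylogarithmically on the horizon. The method of [4] takes $\tilde O(A|S|+|S|^{2.5})$ time for $A$ state-action pairs, which is nearly linear only for dense problems.

Dijkstra's algorithm remains valid if every outcome of an optimal action has a smaller optimal value than the current state. Bertsekas [2] calls such a policy consistently improving, and Vladimirsky [20] gives conditions under which one exists. This forces the optimal policy to be acyclic. Prioritized sweeping and its relatives [16, 14, 7] allow cycles, but we know of no comparable guarantee for them. Topological value iteration [8] processes strongly connected components in order, which gives nothing when there is only one.

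Our algorithm groups states into buckets by value, as in the deterministic algorithms of Dial [9] and of Meyer and Sanders [15]. Triggering backups by the size of a residual comes from prioritized sweeping.

We count arithmetic operations on real numbers. Unless stated otherwise, $\tilde O$ hides factors polylogarithmic in $m$, $H$ and $1/\epsilon$.

## 3 Descent time

In this section and the next, $g(i,u)\ge1$ for all $i\in S$ and all $u$. Any problem with positive costs can be scaled to this form. Let $H=\max_i J^*(i)$, so that $1\le J^*(i)\le H$.

Let $x_0,x_1,\ldots$ be the trajectory under $\mu^*$. The *level* of a state is $\ell(i)=J^*(i)$ for $i\in S$, and $\ell(t)=-\infty$.

**Definition 2.** *A trajectory is $(w,L)$-*descending *if, for every $r$ with $x_r\ne t$,*

$$\ell(x_s)\le\ell(x_r)+w\ \text{ for all }s\ge r,\qquad\text{and}\qquad\ell(x_{r+L})\le\ell(x_r)-w.$$

*Let $q_{w,L}(i)$ be the probability that the trajectory from $i$ is not $(w,L)$-descending. The* descent time *$\Lambda$ is the smallest positive integer $L$ such that, for some $w\in[1,H]$,*

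$$q_{w,L}(i)\le\frac{w}{4H},\quad\forall i\in S.$$

A descending trajectory may suffer any number of setbacks, but none exceeds the progress it makes in $L$ steps. A deterministic problem has $\Lambda=1$.

**Theorem 2.** *Suppose $g\ge1$.*

*(a) $\Lambda\le\lceil4H\rceil$.*

*(b) Suppose that at each pair $(i,\mu^*(i))$, the spread of $J^*$ is at most $\Delta$ and the variance of $J^*$ at the next state is at most $\nu\,g(i,\mu^*(i))$. Then*

$$\Lambda\le5+8(\Delta+2\nu)\ln 2H.$$

*One may always take $\nu=\Delta^2/4$.*

*(c) If the total cost $\sum_r g(x_r,\mu^*(x_r))$ has variance at most $\sigma^2$ from every initial state, then $\Lambda\le5+4(16\sigma^2H)^{1/3}$.*

*Proof.* The expected length of a trajectory is at most $H$. So with probability at least $3/4$ it terminates within $\lceil4H\rceil$ steps, and it is then $(H,\lceil4H\rceil)$-descending. This proves (a).

While $x_r\ne t$, let $c_r=g(x_r,\mu^*(x_r))$ and $\xi_r=J^*(x_{r+1})-\sum_jp^*_{x_rj}J^*(j)$. After termination, let both be zero. The $\xi_r$ are martingale differences, and the Bellman equation gives

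$$J^*(x_{r+1})-J^*(x_r)=\xi_r-c_r.\tag{3}$$

For $w\ge1$, consider the event

$$\sum_{l=r}^{s-1}\big(\xi_l-c_l/2\big)\le w\quad\text{for all }r<s.\tag{4}$$

On this event, $\ell(x_s)\le\ell(x_r)+w-(s-r)/2$ whenever $x_r\ne t$, so the trajectory is $(w,\lceil4w\rceil)$-descending. If (4) fails with probability at most $w/(4H)$, then $\Lambda\le\lceil4w\rceil$. This follows from Definition 2 when $w\le H$, and from (a) otherwise.

For (b) we use a standard drift argument [10]. If $\Delta=0$, then (4) always holds. Otherwise let $\theta=1/(\Delta+2\nu)$. We have $\theta\xi_r\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Hence

$$\mathbb E[e^{\theta\xi_r}\mid x_0,\ldots,x_r]\le1+\theta^2\nu c_r\le e^{\theta c_r/2}.$$

For fixed $r$, the exponential of $\theta$ times the sum in (4) is therefore a nonnegative supermartingale in $s$. By the maximal inequality, the sum ever exceeds $w$ with probability at most $e^{-\theta w}P(x_r\ne t)$. Summing over $r$,

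$$P\big(\text{(4) fails}\big)\le He^{-\theta w}.\tag{5}$$

Taking $w=\max\{1,\,2(\Delta+2\nu)\ln2H\}$ proves the bound. The choice $\nu=\Delta^2/4$ is valid because a random variable with range $\Delta$ has variance at most $\Delta^2/4$.

For (c), Equation 3 shows that $\sum_r\xi_r$ is the total cost minus $J^*(x_0)$. By Kolmogorov's inequality for martingales, all partial sums lie in $[-w/2,w/2]$ except with probability $4\sigma^2/w^2$, and in that case (4) holds. Take $w=\max\{1,(16\sigma^2H)^{1/3}\}$. $\square$

## 4 Positive transition costs

Figure 1 gives the algorithm. Each sweep moves a window of width $4w$ upward through the range of values and performs $L$ passes of value iteration inside the window. During the first sweep the values are far too high to show which states belong in the window. Lines 5 and 6 lower them just enough.

```
    input: M, w, L, ε
1   J(i) := M for all i in S
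2   repeat ⌈log2(M/ε)⌉ times                      /* sweeps */
3       for k := 1 to ⌈M/w⌉                       /* stages */
4           if this is the first sweep then
5               while some state i has J(i) > (k−1)w and
                      J(i) − TJ(i) > (J(i) − (k−2)w) / (12L)
6                   back up i
7           B := { i in S : (k−1)w < J(i) ≤ (k+3)w }
8           repeat L times: back up every state of B
```

Figure 1: Value iteration in a moving window.

**Theorem 3.** *Suppose $g\ge1$, $M\ge2H$, $w\ge1$, $0<\epsilon<1$, and*

$$\delta:=\max_iq_{w,L}(i)\le\min\{1/2,\ w/M\}.$$

*Then the algorithm of Figure 1 returns a uniformly improvable $J$ with $J^*\le J\le J^*+\epsilon$. It backs up each state $O(L\log(M/\epsilon))$ times and can be implemented in $O(mL\log(M/\epsilon)\log2m)$ time.*

*Proof.* Write $q=q_{w,L}$, with $q(t)=0$, and let $Z_k=\{i\in S:J^*(i)\le kw\}$. Consider a sweep that starts with $e\le\eta$. Assume either that it is the first sweep and $\eta=M$, or that $\eta\le w$. We prove by induction on $k$ that after stage $k$,

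$$e(i)\le\eta\,q(i),\quad\forall i\in Z_k.\tag{6}$$

This holds for $k=0$ because $Z_0$ is empty. Suppose it holds for $k-1$. Errors never increase, so it continues to hold for $k-1$ throughout stage $k$.

*Step 1: a stopping inequality.* Let $\tau$ be a bounded stopping time such that $x_\tau\in Z_{k-1}\cup\{t\}$ on every descending trajectory from $i$. Let $F$ be the event $x_\tau\in Z_{k-1}\cup\{t\}$. Outside $F$, the trajectory is not descending. On $F$, it is not descending if its tail from time $\tau$ is not. The strong Markov property gives

$$q(i)\ge P_i(F^c)+\mathbb E_i[1_F\,q(x_\tau)].$$

At any moment of stage $k$, we have $e\le\eta$ everywhere and $e\le\eta q$ on $Z_{k-1}\cup\{t\}$. Therefore

$$\mathbb E_i[e(x_\tau)]\le\eta\,q(i).\tag{7}$$

*Step 2: the set $B$ contains $Z_{k+1}\setminus Z_{k-1}$.* Let $i\in Z_{k+1}\setminus Z_{k-1}$. Since $J(i)\ge J^*(i)>(k-1)w$, it suffices to show that $e(i)\le2w$ at line 7. This is immediate if $\eta\le w$, so consider the first sweep.

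Let $\alpha=1/(12L)$ and $C=Z_{k+2}\setminus Z_{k-1}$. Every $j\in C$ has $J(j)>(k-1)w$. So when the loop of line 5 ends,

$$J(j)-TJ(j)\le\alpha\big(J(j)-(k-2)w\big)\le\alpha\big(e(j)+4w\big).$$

Set $y=e+4w$ on $S\cup\{t\}$. Combining the last inequality with Equation 1 gives

$$(1-\alpha)\,y(j)\le\sum_{j'}p^*_{jj'}\,y(j'),\quad\forall j\in C.$$

Thus $(1-\alpha)^{-r}y(x_r)$ is a submartingale until the trajectory leaves $C$. Let $\tau$ be the time it leaves $C$, or $2L$ if that comes first.

A descending trajectory from $i$ stays in $Z_{k+2}\cup\{t\}$ and is in $Z_{k-1}\cup\{t\}$ at time $2L$. Hence Equation 7 applies. Since $(1-\alpha)^{2L}\ge5/6$ and $M\delta\le w$,

$$y(i)\le(1-\alpha)^{-2L}\,\mathbb E_i[y(x_\tau)]\le\tfrac65(4w+M\delta)\le6w.$$

So $e(i)\le2w$.

*Step 3: line 8 establishes (6).* Let $e_r$ be the error after $r$ passes of line 8. By Step 2 and Equation 1,

$$e_r(j)\le\sum_{j'}p^*_{jj'}\,e_{r-1}(j'),\quad\forall j\in Z_{k+1}\setminus Z_{k-1}.$$

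Let $i\in Z_k\setminus Z_{k-1}$. Let $\tau$ be the time the trajectory leaves $Z_{k+1}\setminus Z_{k-1}$, or $L$ if that comes first. Iterating the inequality gives

$$e_L(i)\le\mathbb E_i[e_{L-\tau}(x_\tau)]\le\mathbb E_i[e_0(x_\tau)].$$

A descending trajectory from $i$ stays in $Z_{k+1}\cup\{t\}$ and is in $Z_{k-1}\cup\{t\}$ at time $L$. Equation 7 gives $e_L(i)\le\eta q(i)$, which completes the induction.

*Step 4: accuracy.* At the last stage $Z_k=S$, so the sweep ends with $e\le\delta\eta$. In particular, the first sweep ends with $e\le\delta M\le w$, as later sweeps require. Each sweep at least halves the error bound, so the final error is at most $\epsilon$. Then $J\le H+\epsilon<M$, and so $TJ\le J$.

*Step 5: number of backups.* If $i\in B$ at stage $k$, then $J(i)\le(k'-1)w$ at every stage $k'\ge k+4$. So line 8 backs up each state at most $4L$ times per sweep.

For line 6, consider the height $J(i)-(k-2)w$. It starts at $M+w$ and never increases during the first sweep. It exceeds $w$ before each backup of $i$ in line 6, and such a backup reduces it by at least a fraction $\alpha$. So line 6 backs up $i$ at most $1+12L\ln(1+M/w)$ times over all stages together.

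*Step 6: running time.* Store $g(i,u)+\sum_jp_{ij}(u)J(j)$ for each pair, and store $TJ(i)$ for each state. These numbers only decrease, so a change in $J(j)$ is processed in constant time per transition into $j$.

There may be many more stages than states, so we skip stages in which nothing is backed up. For a state with $J(i)>(k-1)w$, the first remaining stage at which it would meet the condition of line 5 or line 7 is computed directly from $J(i)$ and $TJ(i)$. Keep these states in a heap with that stage as key. Every state removed from the heap is backed up in the current stage. Each backup of $j$ changes only the keys of $j$ and its predecessors. Summing over backups gives the time bound. $\square$

The parameters in Theorem 3 depend on the solution. Because Theorem 1 lets us check an answer, we can search for them.

**Theorem 4.** *There is a deterministic algorithm that, given $0<\epsilon<1$ and a stochastic shortest path problem with $g\ge1$, returns a proper policy $\mu$ with $J_\mu\le J^*+\epsilon$ in time $\tilde O(m\Lambda)$. With $\Delta$, $\nu$ and $\sigma$ as in Theorem 2, this is at most*

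$$\tilde O\Big(m\cdot\min\big\{H,\ \ 1+\Delta+\nu,\ \ 1+\Delta^2,\ \ 1+(\sigma^2H)^{1/3}\big\}\Big).$$

*Proof.* For integers $a\ge1$, $0\le c\le a$ and $l\ge0$, a *trial* runs Figure 1 with $M=2^a$, $w=2^c$, $L=2^l$ and accuracy $\epsilon/M$. It succeeds if its output satisfies $TJ\le J$ and $\|TJ-J\|\,\|J\|\le\epsilon$. By Theorem 1, the greedy policy of any successful trial is proper and $\epsilon$-optimal.

Let $w_0\in[1,H]$ be the width that achieves $\Lambda$ in Definition 2. Choose powers of two with

$$2H\le M<4H,\qquad w_0\le w<2w_0,\qquad3\Lambda\le L<6\Lambda.$$

A $(w_0,\Lambda)$-descending trajectory falls by at least $3w_0$ in $3\Lambda$ steps and never regains more than $w_0$. So it is $(w,L)$-descending, and

$$q_{w,L}\le w_0/(4H)\le\min\{1/2,\,w/M\}.$$

By Theorem 3, this trial ends with $0\le J-TJ\le J-J^*\le\epsilon/M$. It therefore succeeds, in time $\tilde O(m\Lambda)$.

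Interleave the trials, giving trial $(a,c,l)$ a share of the time proportional to $a^{-3}(l+1)^{-2}$. These weights have a finite sum. The trial just described has $a,l=O(\log2H)$, so it is slowed by only a polylogarithmic factor. $\square$

No schedule of backups that starts from $M\ge2H$ can have a better dependence on $\Lambda$ in general. A single state with unit cost and termination probability $1/H\le1/2$ needs $\Omega(H\log(H/\epsilon))$ backups, and $\Lambda=O(H)$.

**Example.** Consider any connected maze of $n$ cells with one goal cell and unit costs. Use the dynamics of the gridworld in [19, 11]: a move goes in the intended direction with probability 0.8 and to either side with probability 0.1, and a blocked move leaves the position unchanged.

Let $d$ denote distance in the maze. Steering toward a cell $j'$ reduces the distance to it by at least 0.6 per step in expectation. So from $j$, we reach either $j'$ or the goal in at most $d(j,j')/0.6$ expected steps, and

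$$J^*(j)\le J^*(j')+d(j,j')/0.6.$$

Two outcomes of an action are at distance at most 2. Hence $\Delta\le10/3$ and $H\le2n$, and $\Lambda=O(\log n)$. Every such maze is solved in $\tilde O(n)$ time. By contrast, synchronous value iteration from a constant needs $\Omega(n^2)$ time in a long corridor.

## 5 General case

We now allow costs of either sign. Optimal values need not decrease along optimal trajectories, so ordering states by value no longer helps. As in the deterministic case, we first change the costs by a potential.

### 5.1 Computing a potential

**Definition 3.** *A value function $h$ is a* potential with margin *$b>0$ if*

$$g_h(i,u):=g(i,u)+\sum_jp_{ij}(u)h(j)-h(i)\ge b\quad\text{for all }i\in S\text{ and all }u.$$

For example, if Assumption 2 still holds after $b$ is subtracted from all costs, the optimal value function of the modified problem is such a potential. Computing it that way is as hard as the original problem. Instead, we treat the deterministic part of each constraint exactly, using network flows. What remains is bounded by the spread and can be handled by multiplicative weights, in the manner of Plotkin, Shmoys and Tardos [18].

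We use two published results. The first is that a minimum-cost flow in a network with $m$ arcs and integer data of magnitude at most $W$ can be found in $m^{1+o(1)}\,\mathrm{polylog}\,W$ time with high probability [6]. Optimal dual variables are shortest-path distances in the residual network, and can be found within the same bound [1]. By duality, we can thus minimize a linear function of differences $z(v)-z(v')$ subject to $m$ difference constraints, whenever the minimum is finite.

The second is the regret bound for exponential weights [5, Theorem 2.2]. Suppose vectors $v^1,\ldots,v^R\in[-D,D]^A$ are revealed in turn. One can compute a probability vector $\pi^r$ from $v^1,\ldots,v^{r-1}$, in $O(A)$ time per round, so that

$$\max_a\frac1R\sum_rv^r_a\le\frac1R\sum_r\pi^r\cdot v^r+D\sqrt{\frac{2\ln A}{R}}.\tag{8}$$

**Theorem 5.** *Suppose we are given $b$ and $\Delta$ such that some potential with margin $b$ has spread at most $\Delta$ at every state-action pair. Then $O((1+\Delta/b)^2\log2m)$ minimum-cost flow computations on networks with $O(m)$ arcs suffice to find a potential with margin $b/2$ and spread at most $2\Delta+2b$ at every pair.*

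*Proof.* Scale the costs so that $b=2$, and let $D=\lceil\Delta\rceil+1$. Introduce a variable $z(j)$ for each state, with $z(t)=0$, and a variable $z(a)$ for each pair $a=(i,u)$. Write $p_{aj}=p_{ij}(u)$. Let $K$ be the polyhedron defined by the difference constraints

$$z(i)-z(a)\le\tfrac14\big\lceil4(g(a)-2)\big\rceil,\qquad|z(a)-z(j)|\le D\ \text{ for each outcome }j\text{ of }a.$$

Define

$$v_a(z)=\sum_jp_{aj}\big(z(a)-z(j)\big).$$

Then $|v_a(z)|\le D$ on $K$. If $h^*$ is the potential assumed to exist, set $z^*(j)=h^*(j)$ and $z^*(a)=\sum_jp_{aj}h^*(j)$. This point lies in $K$, and $v(z^*)=0$.

Given a probability vector $\pi$, round each coefficient $\pi_ap_{aj}$ of $\pi\cdot v(z)$ down to a multiple of $1/(8mD)$. This changes the function by at most $1/8$ on $K$. One minimum-cost flow computation minimizes the rounded function over $K$. Comparison with $z^*$ shows that the minimizer $z$ satisfies $\pi\cdot v(z)\le1/4$.

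Run $R=\lceil8D^2\ln2m\rceil$ rounds of exponential weights. In round $r$, let $z^r$ be the minimizer for $\pi^r$, and reveal $v^r=v(z^r)$. The average $\bar z$ of the points $z^r$ lies in $K$. By Equation 8, $v_a(\bar z)\le3/4$ for every $a$.

Let $h$ be the restriction of $\bar z$ to the states. Its spread is at most $2D\le2\Delta+2b$. For $a=(i,u)$,

$$g_h(a)=\big(g(a)+\bar z(a)-\bar z(i)\big)-v_a(\bar z)\ge\tfrac74-\tfrac34=1.\qquad\square$$

**Theorem 6.** *Suppose the hypothesis of Theorem 5 holds, and $J^*$ has spread at most $\Delta$ at each pair $(i,\mu^*(i))$. Then a proper $\epsilon$-optimal policy can be found with high probability in time*

$$m^{1+o(1)}\,(1+\Delta/b)^2\,\mathrm{polylog}\,W,\qquad W=2+\frac{b+\Delta+\max|g|+\|J^*\|}{\min\{b,\epsilon\}}.$$

*Proof.* Scale so that $b=2$ and compute $h$ by Theorem 5. After clearing denominators, the flow problems have integer data of magnitude polynomial in $m$ and $W$. Their dual solutions are path lengths, so $\|h\|=O(mW)$.

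The problem with costs $g_h\ge1$ has dynamic programming operator $J\mapsto T(J+h)-h$. Its optimal value function is therefore $J^*-h$, and each proper policy has the same suboptimality as in the original problem. The spread of $J^*-h$ at each pair $(i,\mu^*(i))$ is at most $3\Delta+4$. Now apply Theorem 4. $\square$

### 5.2 Implications

For $\Delta=0$, Theorem 6 gives the known almost-linear time bound for shortest paths with negative weights. It shows that this bound degrades only polynomially as noise is added.

Both conditions on spread follow from a condition on the model. Suppose that for any two distinct outcomes $j,j'$ of an action, some policy leads from $j$ to $j'$ in finite expected time and at expected cost at most $\Delta$. Any $h\le Th$ then satisfies $h(j)\le\Delta+h(j')$, by optional stopping. This includes $J^*$ and every potential.

The potential $h$ of Theorem 5 also gives a residual bound for costs of either sign. Applying Theorem 1 to the transformed problem shows that every uniformly improvable $J$ satisfies

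$$J(i)-J^*(i)\le\|TJ-J\|\cdot\frac{2\,(J(i)-h(i))}{b}.$$

Finally, the algorithm of Figure 1 does not rely on linear programming structure, and it extends to stochastic shortest path games [17]. Suppose that after the controller chooses $u$, an adversary chooses $v$ from a finite set, so that

$$TJ(i)=\min_u\max_v\Big(g(i,u,v)+\sum_jp_{ij}(u,v)J(j)\Big).$$

Here $m$ counts the outcomes of all triples $(i,u,v)$.

**Theorem 7.** *Suppose $g\ge1$ and $T$ has a finite nonnegative fixed point $J^*$, with $\mu^*$ attaining the minimum. Suppose $J^*$ has spread at most $\Delta$ at every triple $(i,\mu^*(i),v)$. Given $\Delta$, a number $M\ge2\max_iJ^*(i)$, and $0<\epsilon<1$, we can compute $J^*$ to within $\epsilon$ in time $m(1+\Delta^2)\,\mathrm{polylog}(mM/\epsilon)$.*

*Proof.* Run Figure 1 with $w=1+(2\Delta+\Delta^2)\ln M$ and $L=\lceil4w\rceil$. Define $q(i)$ as the supremum, over all strategies of the adversary against $\mu^*$, of the probability that the trajectory is not descending.

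Against any strategy, Equation 3 holds with $\le$ in place of equality. So the expected length of a trajectory is still at most $H$, and (4) still implies descent. If $\Delta=0$, then $q=0$. Otherwise Equation 5 with $\nu=\Delta^2/4$ gives $q\le H/M^2\le1/(2M)$.

In the proof of Theorem 3, Equation 1 now holds with a maximum over $v$ on the right. Choosing a maximizing $v$ at each step of the iterations in Steps 2 and 3 defines a strategy of the adversary, and we take expectations under it. Equation 7 holds for every strategy, because the adversary can switch at time $\tau$ to a strategy that comes arbitrarily close to $q(x_\tau)$. Steps 4 and 5 are unchanged. In Step 6, each maximum over $v$ is maintained in a heap. $\square$

## 6 Conclusion

For stochastic shortest path problems with positive costs, we have shown that the number of backups per state can be bounded in terms of the descent time of an optimal policy in place of its horizon. When the outcomes of optimal actions differ in value by a bounded multiple of the minimum cost, this gives a nearly linear time algorithm. It covers noisy navigation in arbitrary mazes. For costs of either sign, we obtained an almost-linear bound when, in addition, some potential has spread bounded relative to its margin.

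These results do not give a nearly linear algorithm for all problems. The descent time can be of order $H$, as it is when termination comes only from discounting. The bound for the general case is polynomial in $\Delta/b$, and we have not treated partial observability. It is also open whether the bound $(\sigma^2H)^{1/3}$ in Theorem 4 can be lowered to $\sigma$.
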